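\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\Acc}{\mathit{Acc}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\TNR}{\mathrm{TNR}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Pb}{\mathbb{P}}

\title{A Short Proof of the Sharp-Decline Bound on the\\ Accuracy-Fairness Pareto Frontier, with a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang, Cheng, Liu and Du (2023) state that a classifier which over-pursues fairness is no more accurate than the better of the two group-optimal classifiers, so that accuracy can jump along the Pareto frontier. Their theorem does not name a class of classifiers, and they illustrate it with thresholds. We give a short proof for thresholds and show that a restriction on the class is unavoidable. Our findings are: (1) For thresholds of any score, in any dimension, the bound follows from the fact that one of three nested sets lies between the other two. The original sign and non-triviality hypotheses are not needed. (2) For unrestricted classifiers the bound is false, even under those hypotheses. (3) The accompanying bound by the accuracy of the fairness-optimal classifier holds when that classifier is on the frontier, and can fail otherwise.
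\end{abstract}

\section{Introduction}

A designer who tightens a fairness requirement usually expects to pay for it in accuracy. It matters whether the payment is gradual. If the best attainable accuracy has a jump, an arbitrarily small gain in fairness carries a fixed cost. \citet{tang} study this issue through the accuracy-fairness Pareto frontier, which they call the \textit{FairFrontier}. Their main result, Theorem~2 of that paper, bounds the accuracy of a classifier $T$ that over-pursues fairness:
\begin{equation}\label{eq:bound}
\Acc(T)\le \min\{\Acc(T^f),\,M\},\qquad M=\max\{\Acc(T_0^*),\,\Acc(T_1^*)\}.
\end{equation}
Here $T^f$ is the fairness-optimal classifier, and $T_a^*$ is the most accurate classifier for group $a$, applied to the whole population. When $M<\Acc(T^f)$, the bound forces a jump. We ask: \textit{What is the simplest reason for this bound, and for which classifiers is it true?}

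The original argument has three steps. It perturbs a classifier that cuts across the region where $T_0^*$ and $T_1^*$ disagree, appeals to a density formula for $T^f$ inside that region, and compares accuracies outside it. Our proof uses neither the perturbation nor the formula. It uses only one property of the fairness metric: reversing all predictions leaves it unchanged.

We do not prove \eqref{eq:bound} for arbitrary classifiers, because that statement is false. We prove it for a class containing the one in which \citet{tang} exhibit the jump, and we give a counterexample for each condition that we have to make explicit. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{A Short Proof in the Threshold Setting.} We derive the bound from one pointwise comparison and one observation about nested sets. Two of the original hypotheses are dropped, and no outside result is used.
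\item \textbf{Beyond Thresholds.} When all measurable classifiers are allowed, the bound fails for every distribution with densities for which it would predict a jump.
\item \textbf{Exact Examples.} One table of piecewise constant densities exhibits the jump, the failure without thresholds, and the failure of the term $\Acc(T^f)$ when $T^f$ is off the frontier.
\end{itemize}

\section{Preliminary}

\noindent\textbf{Notation.}
The label $Y$ and the sensitive attribute $A$ take values in $\{0,1\}$, and all four pairs of values have positive probability. Given $A=a$ and $Y=y$, the features $X\in\mathbb R^d$ have density $f(x\mid a,y)$. A classifier is a measurable map $T:\mathbb R^d\to\{0,1\}$, shared by both groups. We call $1-T$ its \emph{reversal} and write $\I(\cdot)$ for an indicator.

\medskip\noindent\textbf{Fairness Metric.}
Let $\TPR_a=\Pb(T(X)=1\mid A=a,Y=1)$ and $\TNR_a=\Pb(T(X)=0\mid A=a,Y=0)$. The violation of \emph{Equalized Odds} \citep{hardt} is
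\[
F_U(T)=\omega_1\,|\TPR_1-\TPR_0|+\omega_2\,|\TNR_1-\TNR_0|,
\]
with fixed weights $\omega_1,\omega_2\ge0$. Reversal replaces each rate $r$ by $1-r$, so
\begin{equation}\label{eq:flip}
F_U(1-T)=F_U(T).
\end{equation}

\noindent\textbf{Accuracy Metric.}
Give a correct prediction of label $y$ the weight $p_y\ge0$, and put $g_a(x,y)=p_y\,\Pb(A=a,Y=y)\,f(x\mid a,y)$. Then
\begin{equation}\label{eq:acc}
\Acc(T)=\sum_y p_y\,\Pb(T(X)=Y=y)=\int\big[g_0(x,T(x))+g_1(x,T(x))\big]\,dx.
\end{equation}
The group-optimal classifier $T_a^*$ is a Bayes classifier for group $a$: for each $x$, the label $T_a^*(x)$ maximizes $g_a(x,\cdot)$. The \emph{disagreement region} is $S=\{T_0^*\ne T_1^*\}$.

\medskip\noindent\textbf{FairFrontier.}
Fix a class $\mathcal H$ of classifiers containing $T_0^*$ and $T_1^*$. A member of $\mathcal H$ lies on the FairFrontier if no other member is at least as fair and at least as accurate, with one comparison strict.

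\begin{definition}[Well-defined and Over-pursuing Classifiers]\label{def:over}
A classifier is \emph{well-defined} if it agrees with $T_0^*$, and hence with $T_1^*$, outside $S$. Let $T^f$ minimize $F_U$ among the well-defined members of $\mathcal H$. A classifier $T\in\mathcal H$ \emph{over-pursues fairness} if $F_U(T)<F_U(T^f)$.
\end{definition}

The first notion is Definition~1 of \citet{tang}. They do not formally define over-pursuit, but describe it as going past a local maximum of fairness attained at a well-defined $T^f$. Step~2 of their proof uses that no well-defined classifier is fairer than $T^f$. Definition~\ref{def:over} records this reading, and like them we assume that $T^f$ exists.

One could instead take $T^f$ to minimize $F_U$ globally, as in their preliminary section. Constant classifiers are completely fair, so nothing would then be fairer than $T^f$ and the theorem would be vacuous. Admitting equally fair classifiers would make that version false (Section~\ref{ex:global}).

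\section{Bounding the FairFrontier in the Threshold Setting}

\citet{tang} assert \eqref{eq:bound} under two further hypotheses:
\begin{itemize}[leftmargin=3em]
\item[(H1)] $T^f$ is non-trivial, that is, not constant.
\item[(H2)] The product $(\TPR_1-\TPR_0)(\TNR_1-\TNR_0)$ has the same sign for all well-defined classifiers.
\end{itemize}
We use neither. We first compare accuracies, and then show that the comparison applies to every over-pursuing threshold classifier. Complete proofs are in Appendix~\ref{app}.

\subsection{Comparison with a Group-Optimal Classifier}

\begin{lemma}\label{lem}
If a classifier $T$ agrees with $T_a^*$ on $S$, then $\Acc(T)\le\Acc(T_a^*)$.
\end{lemma}

\noindent\emph{Proof Sketch}: The two classifiers differ only outside $S$, where $T_a^*$ is optimal for both groups.

\subsection{The Jump in Accuracy}

\begin{definition}[Threshold Class]
$\mathcal H$ is a \emph{threshold class} if it consists of the indicators of a family of measurable sets totally ordered by inclusion, together with their reversals.
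\end{definition}

For any measurable score $s:\mathbb R^d\to\mathbb R$, the rules $\I(s(x)>t)$ and $\I(s(x)\le t)$, with $t\in[-\infty,\infty]$, form a threshold class. So do the classifiers on $\mathbb R$ whose positive and negative regions are both connected. The latter is the class in which \citet[Section~6.2]{tang} observe the jump. It contains their $T_0^*$ and $T_1^*$, since their features are Gaussian with a common variance.

\begin{theorem}\label{thm}
Let $\mathcal H$ be a threshold class containing $T_0^*$ and $T_1^*$. Every $T\in\mathcal H$ that over-pursues fairness satisfies
\[
\Acc(T)\le M=\max\{\Acc(T_0^*),\,\Acc(T_1^*)\}.
\]
If $T^f$ lies on the FairFrontier, or if $M\le\Acc(T^f)$, then $\Acc(T)\le\min\{\Acc(T^f),M\}$.
\end{theorem}

\noindent\emph{Proof Sketch}: Order the thresholds of $T$, $T_0^*$ and $T_1^*$. Whichever is in the middle, either $T$ is well-defined up to reversal, or $T$ agrees with some $T_a^*$ on all of $S$. Over-pursuit excludes the first alternative, and Lemma~\ref{lem} handles the second.

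\medskip
The sharp decline follows at once. Suppose that $F_U(T^f)>0$ and $M<\Acc(T^f)$. Accuracy $\Acc(T^f)$ is attainable at unfairness $F_U(T^f)$, while every smaller unfairness limits accuracy to $M$. The best attainable accuracy therefore jumps by at least $\Acc(T^f)-M$.

\section{Beyond Thresholds: The Jump Disappears}

A threshold classifier cannot discard a small representative share of its positive region. An unrestricted classifier can, and doing so improves fairness at a small cost in accuracy.

\begin{proposition}\label{prop}
Let $\mathcal H$ be the class of all measurable classifiers. If $F_U(T^f)>0$ and $M<\Acc(T^f)$, then some $T$ that over-pursues fairness has $\Acc(T)>M$.
\end{proposition}

\noindent\emph{Proof Sketch}: Mix $T^f$ with a little of the constant classifier $0$. Lyapunov's convexity theorem gives a deterministic classifier with the same rates.

\medskip
Thus no additional hypothesis on the densities can produce the claimed jump for unrestricted classifiers. Section~\ref{ex:false} gives an explicit instance satisfying (H1) and (H2), without Lyapunov's theorem.

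\section{Numerical Examples}

All values below are exact. We take $\omega_1=\omega_2=\frac12$ and $p_0=p_1=1$; the accuracy weights $\frac12$ of \citet{tang} would halve every accuracy. Write $R_t=\I(x>t)$.

\subsection{Example 1. A Jump for Thresholds}

\textbf{Setting:} Let $\Pb(A=1)=\pi$ and $\Pb(Y=1\mid A=a)=\frac12$ for both groups. The densities are constant on four unit intervals and zero elsewhere:
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $(0,1]$ & $(1,2]$ & $(2,3]$ & $(3,4]$\\
\midrule
$A=0,\ Y=0$ & 1 & 0 & 0 & 0\\
$A=0,\ Y=1$ & 0.1 & 0.3 & 0.5 & 0.1\\
$A=1,\ Y=0$ & 0.1 & 0.5 & 0.3 & 0.1\\
$A=1,\ Y=1$ & 0 & 0 & 0 & 1\\
\bottomrule
\end{tabular}
\end{center}
Comparing rows gives $T_0^*=R_1$, $T_1^*=R_3$ and $S=(1,3]$. Let $W$ be any measurable well-defined classifier. If it accepts sets of lengths $u$ and $v$ in $(1,2]$ and $(2,3]$, then
\begin{equation}\label{eq:uv}
\begin{gathered}
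\TPR_1-\TPR_0=\frac{9-3u-5v}{10}>0,\qquad
\TNR_1-\TNR_0=-\frac{1+5u+3v}{10}<0,\\
F_U(W)=\frac{5+u-v}{10}.
\end{gathered}
\end{equation}
So in any class containing $R_1,R_2,R_3$, we have $T^f=R_2$ up to null sets, and both (H1) and (H2) hold. The following quantities are linear between consecutive integers $t$:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$t$ & 0 & 1 & 2 & 3 & 4\\
\midrule
$F_U(R_t)$ & 0 & 0.5 & 0.4 & 0.5 & 0\\
$\Acc(R_t)$ for $\pi=0.5$ & 0.5 & 0.75 & 0.8 & 0.75 & 0.5\\
$\Acc(R_t)$ for $\pi=0.9$ & 0.5 & 0.59 & 0.8 & 0.91 & 0.5\\
\bottomrule
\end{tabular}
\end{center}
Take $\pi=0.5$, and let $\mathcal H$ consist of the $R_t$ and their reversals. Then $M=0.75<0.8=\Acc(T^f)$, so Theorem~\ref{thm} guarantees a jump. Indeed, over-pursuit requires $t<0.8$ or $t>3.2$, and accuracy falls from $0.8$ to below $0.7$.

\subsection{Example 2. Failure without Thresholds}\label{ex:false}

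\textbf{Setting:} Use the same densities with $\pi=0.5$, and allow all measurable classifiers.

The classifier $T=\I(2<x\le3.9)$ has $\TPR_0=0.59$, $\TPR_1=0.9$, $\TNR_0=1$ and $\TNR_1=0.61$. Hence
\[
F_U(T)=0.35<F_U(T^f),\qquad \Acc(T)=0.775>M,
\]
which contradicts \eqref{eq:bound}. Both $T$ and $T^f$ even lie on the FairFrontier. To see this, let a classifier $W$ accept lengths $r,u,v,w$ in the four intervals. Then
\[
\Acc(W)=\frac12+\frac{w-r}{4}+\frac{v-u}{20},\qquad F_U(W)\ge\frac{w-r}{2}-\frac{v-u}{10}.
\]
It follows that $\Acc(W)-F_U(W)/2\le0.6$, and $T$ and $T^f$ attain equality.

Connected prediction regions do not rescue the bound in two dimensions. Add an independent feature $z$, uniform on $[0,1]$. Equation~\eqref{eq:uv} still holds, with areas in place of lengths. The classifier $\I(x>2,\ z<0.9)$ has simply connected positive and negative regions, unfairness $0.36<F_U(T^f)$, and accuracy $0.77>M$.

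\subsection{Example 3. Failure When $T^f$ Is Dominated}

\textbf{Setting:} Use the same densities with $\pi=0.9$, and return to the threshold class.

Now $F_U(R_{3.25})=0.375<F_U(T^f)$ and $\Acc(R_{3.25})=0.8075>\Acc(T^f)$. The bound by $M=0.91$ holds, but the bound by $\Acc(T^f)$ does not. So the condition in the last sentence of Theorem~\ref{thm} cannot be omitted, even under (H1) and (H2).

\subsection{Example 4. Failure under the Global Reading}\label{ex:global}

\textbf{Setting:} On $[0,1]$, let $f(x\mid a,1)=2x$ and $f(x\mid a,0)=2(1-x)$. The groups are equally likely, with $\Pb(Y=1\mid A=0)=\frac34$ and $\Pb(Y=1\mid A=1)=\frac14$.

Every classifier is completely fair, so the product in (H2) is always zero. We have $T_0^*=R_{1/4}$, $T_1^*=R_{3/4}$ and $\Acc(R_t)=\frac12+t(1-t)$, giving $M=\frac{11}{16}$. The classifier $T^f=R_{1/2}$ is non-trivial, well-defined and globally fairest. Yet every $R_t$ with $\frac14<t<\frac34$ is equally fair and has accuracy above $M$. The same is true of $\I(\frac12<x\le0.99)$, which is not well-defined and has accuracy at least $0.74$.

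\section{Related Work}

Earlier descriptions of the frontier can be grouped by the classifiers they admit.

\medskip\noindent\textbf{Threshold Classifiers.}
The closest work is \citet{tang}, which contains the only earlier argument for \eqref{eq:bound} that we know of. The bound, the region $S$, and the idea of sorting classifiers by their position relative to $S$ are theirs. Their Step~1 seeks to exclude classifiers that cut across $S$ by a perturbation. Example~2 shows that such classifiers can be Pareto optimal in general, while for thresholds the ordering alone excludes them. Their Step~3 asserts that a classifier whose boundary is outside $S$ is less accurate than the well-defined classifiers. Example~3 contradicts this, and Lemma~\ref{lem} is the valid comparison. In a different model, \citet{wilms} find that threshold rules of either orientation can be Pareto optimal.

\medskip\noindent\textbf{Unrestricted Classifiers.}
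With randomization, the set of attainable rates is convex \citep{pinzon,liang,wang}. \citet{pinzon} also record the reversal symmetry behind \eqref{eq:flip}. \citet{xu} identifies a randomized information-theoretic frontier with the concave closure of the deterministic one. Proposition~\ref{prop} applies this familiar convexity, together with the classical removal of randomization for atomless measures \citep{lyapunov,dww}.

\medskip
The ingredients of our proof are standard. Lemma~\ref{lem} is the usual pointwise argument for Bayes optimality. The condition that two sets leave a cell of their Venn diagram empty is the cross-free condition of combinatorial optimization \citep{edmonds}. What we add is that these two facts suffice for the bound, together with the counterexamples.

\section{Conclusions and Future Work}

The sharp-decline bound comes from the ordering of threshold classifiers. A threshold that is fairer than every well-defined one must copy a group-optimal classifier on the disagreement region, and so cannot be more accurate than that classifier. Without a restriction on the class, the bound is false. It would be useful to determine how large a jump can be in intermediate classes, such as halfspaces or unions of a bounded number of intervals.

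\appendix
\section{Appendix}\label{app}

The first two subsections contain the whole proof of the bound. The third is independent of them.

\subsection{Proof of Lemma~\ref{lem}}

\noindent\emph{Proof.} Fix a group $b$. On $S$ we have $T=T_a^*$. Outside $S$, the label $T_a^*(x)=T_b^*(x)$ maximizes $g_b(x,\cdot)$. Hence $g_b(x,T(x))\le g_b(x,T_a^*(x))$ for every $x$. Sum over $b$ and integrate, using \eqref{eq:acc}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}

\noindent\emph{Proof.} Up to reversal, $T,T_0^*,T_1^*$ are the indicators of sets $P,P_0,P_1$ that are nested in some order. Consider the symmetric differences $D=P\triangle P_0$ and $J=P_1\triangle P_0$. According as the middle set is $P$, $P_0$ or $P_1$, we have $D\subseteq J$, $D\cap J=\emptyset$ or $J\subseteq D$. So one of the four cells of the Venn diagram of $D$ and $J$ is empty.

The set $E=\{T\ne T_0^*\}$ is $D$ or its complement, and $S$ is $J$ or its complement. Hence $E$ and $S$ have the same four cells, and one of the following holds:
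\begin{center}
\begin{tabular}{cll}
(i) & $E\cap S^c=\emptyset$, & so $T$ is well-defined;\\
(ii) & $E^c\cap S^c=\emptyset$, & so $1-T$ is well-defined;\\
(iii) & $E\cap S=\emptyset$, & so $T=T_0^*$ on $S$;\\
(iv) & $E^c\cap S=\emptyset$, & so $T=T_1^*$ on $S$.
\end{tabular}
\end{center}
Since $F_U(1-T)=F_U(T)<F_U(T^f)$, cases (i) and (ii) contradict the choice of $T^f$. In cases (iii) and (iv), Lemma~\ref{lem} gives $\Acc(T)\le M$.

If $M\le\Acc(T^f)$, the second assertion is the same inequality. If $T^f$ lies on the FairFrontier, the strictly fairer classifier $T$ must have $\Acc(T)<\Acc(T^f)$, and the second assertion again follows. \hfill$\square$

\medskip\noindent\emph{Notes.} The same proof covers two variants. First, if $\mathcal H$ has thresholds of one orientation only, then $E=D$ and $S=J$, so one of (i), (iii), (iv) holds and reversals are not needed.

Second, the argument of \citet{tang} also discusses classifiers exactly as fair as $T^f$. Identify classifiers that agree almost surely. Suppose that $T^f$ is the unique fairest well-defined member of $\mathcal H$ and lies on the FairFrontier. Then \eqref{eq:bound} also holds for every $T\in\mathcal H$ with $T\ne T^f$ and $F_U(T)=F_U(T^f)$. Indeed, Pareto optimality gives $\Acc(T)\le\Acc(T^f)$, and the only new case is (ii), with $T=1-T^f$. By \eqref{eq:acc}, the sum $\Acc(W)+\Acc(1-W)$ does not depend on $W$. Since $1-T_0^*=T_1^*$ on $S$, Lemma~\ref{lem} gives
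\[
2\Acc(T)\le\Acc(T)+\Acc(T^f)=\Acc(T_0^*)+\Acc(1-T_0^*)\le2M.
\]

\subsection{Proof of Proposition~\ref{prop}}

\noindent\emph{Proof.} The theorem of \citet{lyapunov} states that, for finite atomless measures $\mu_1,\dots,\mu_k$ on a measurable space, the set of vectors $(\mu_1(B),\dots,\mu_k(B))$, with $B$ measurable, is convex. Apply it to the four conditional laws of $X$ restricted to $\{T^f=1\}$. For each $\theta\in(0,1)$ we obtain a set $B$ with
\[
\Pb(X\in B\mid A=a,Y=y)=\theta\,\Pb(T^f(X)=1\mid A=a,Y=y)\qquad\text{for all }a,y.
\]
The classifier $T=\I(x\in B)$ then satisfies
\[
F_U(T)=\theta F_U(T^f)<F_U(T^f),\qquad \Acc(T)=\theta\Acc(T^f)+(1-\theta)\Acc(0),
\]
where $0$ is the constant negative classifier. For $\theta$ close to $1$, this accuracy exceeds $M$. \hfill$\square$

\end{document}
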